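\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mI}{\mathbb{I}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Adaptive Randomized Smoothing in the Plane:\\ A Short Proof of the Multi-Step Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the Adaptive Randomized Smoothing (ARS) certificate of \citet{lyu2024}.
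Their proof rests on the composition theory of $f$-Differential Privacy.
We replace that theory by one explicit region in the plane.
The Gaussian measure of the region equals the probability of a label on the clean input, and the measure of a translate bounds that probability under attack.
The certificate then follows from ordinary Gaussian smoothing in two dimensions.
The proof gives the full radius, for any number of steps and for all mechanisms with Gaussian differential privacy, on arbitrary measurable output spaces.
It needs no tensor products, privacy profiles, Blackwell theorem, or densities of the mechanisms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Randomized Smoothing (RS) certifies a classifier against adversarial examples by taking its most likely prediction under noise \citep{lecuyer2019,cohen2019}.
Adaptive Randomized Smoothing (ARS), due to \citet{lyu2024}, lets the classifier look at its input $k$ times, choosing each look from the results of the earlier ones.
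Their main theorem says that steps with noise levels $\sigma_1,\dots,\sigma_k$ earn the same certificate as a single step with noise level $(\sum_i\sigma_i^{-2})^{-1/2}$.

The published proof is brief because it cites the adaptive composition theorem for Gaussian differential privacy \citep{dong2022}, which contains the difficulty.
Existing proofs of that theorem pass through a calculus of trade-off functions, through privacy profiles, or through a simulation argument (\S\ref{subsec:background}).

We show that {\bf one region in the plane} does the same work.
Condition on the first step, and consider the probability that the remaining steps output a given label.
The mean of this random variable is the area under its tail curve.
We draw that area in Gaussian coordinates.
There, the attack's effect on the first step is at most a horizontal translation, and its effect on all later steps is at most a vertical one.
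The sum of squares in the certificate is Pythagoras' theorem.

We first prove the classical bound for a translated Gaussian (\S\ref{subsec:shift}).
One chain of inequalities then gives the multi-step bound, and the theorem follows (\S\ref{subsec:ars}).
These two subsections are the whole proof.
The argument works in any norm, so it also covers the masked $L_\infty$ defence of Lyu et al.\ (\S\ref{subsec:linf}).

\section{Theory for Adaptivity via a Planar Region}
\label{sec:theory}

We fix definitions and review the known proofs (\S\ref{subsec:background}), treat one Gaussian step (\S\ref{subsec:shift}), reduce $k$ adaptive steps to that case (\S\ref{subsec:ars}), and apply the result to $L_\infty$ attacks (\S\ref{subsec:linf}).

\subsection{Related Work: Randomized Smoothing, Gaussian Privacy, and Composition}
\label{subsec:background}

{\bf Randomized Smoothing} was first analyzed through differential privacy (DP) by \citet{lecuyer2019}.
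\citet{cohen2019} obtained the tight radius from the lemma of \citet{neyman1933}, and \citet{salman2019} recast their bound as a Lipschitz property.
Both of these analyses revolve around the function
\[
U_\mu(p)\triangleq\Phi\big(\Phi^{-1}(p)+\mu\big),\qquad p\in[0,1],\quad \mu\ge 0,
\]
where $\Phi$ is the standard normal CDF, $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=+\infty$.
It is non-decreasing in $p$ and in $\mu$, and $U_0(p)=p$.
We will use it in the form
\begin{equation}
\label{eq:threshold}
U_\mu(p)=\mP\big(\Phi(Z-\mu)<p\big),\qquad Z\sim\cN(0,1).
\end{equation}

{\bf Gaussian DP} \citep{dong2022} limits how well a test can tell two inputs apart.
A mechanism is $G_\mu$-DP at radius $r$ if, whenever $\|X-X'\|\le r$, its output laws $P$ on $X$ and $Q$ on $X'$ satisfy $\int\phi\,dQ\le U_\mu(\int\phi\,dP)$ for every measurable $\phi$ with values in $[0,1]$.
This is the usual definition written out (Appendix~\ref{appendix:f-dp}).
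We only need it for indicator functions, and we call $Q$ \emph{$\mu$-close} to $P$ if
\begin{equation}
\label{eq:close}
Q(A)\le U_\mu\big(P(A)\big)\qquad\text{for every event }A.
\end{equation}

{\bf Adaptive composition} of $G_{\mu_i}$-DP steps is $G_\mu$-DP with $\mu^2=\sum_i\mu_i^2$.
We know of three families of proofs.
\citet[Theorem~3.2 and Corollary~3.3]{dong2022} define a tensor product of trade-off functions, show that it is well defined and bounds adaptive composition, and evaluate it for Gaussians.
\citet[Theorem~10]{zhu2022} compose hockey-stick divergences, or privacy profiles, which are related to trade-off functions by convex duality; \citet[Theorem~11]{koskela2023} build a supermartingale from the same divergences.
\citet{smith2022} simulate the entire interaction from one Gaussian sample, starting from a definition whose equivalence with the one above is Blackwell's theorem.
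For additive Gaussian noise, \citet{kumar2022} also prove an adaptive Neyman--Pearson lemma.

The closest argument to ours is that of Dong et al., which already avoids Blackwell's theorem.
We take from it the idea of exchanging a test, one step at a time, for a test of the same level on reference distributions.
In Gaussian space this is akin to the symmetrization of \citet{ehrhard1983}, which turns sections of a set into half-lines.
Our region can be viewed as the outcome of two such exchanges.
Our contribution is to write it down directly, so that it can be checked without the surrounding theory.
Splitting off the first step and recursing on the remaining budget also appears in the study of privacy filters by \citet{regehr2026}.

\subsection{Randomized Smoothing from a Half-Space}
\label{subsec:shift}

The following classical bound underlies the certificate of \citet{cohen2019}.
We include its standard Neyman--Pearson proof.
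The main theorem uses only $n=2$.

\begin{proposition}[Gaussian Shift]
\label{prop:shift}
Let $Z\sim\cN(0,\mI^n)$, let $R\subseteq\mR^n$ be Borel, and let $v\in\mR^n$.
With $p=\mP(Z\in R)$ and $\mu=\|v\|_2$, we have $\mP(Z-v\in R)\le U_\mu(p)$.
\end{proposition}

\begin{proof}
The law of $Z-v$ has density $L(z)=e^{-\langle v,z\rangle-\mu^2/2}$ with respect to that of $Z$.
This settles the cases $\mu=0$ and $p\in\{0,1\}$.
Otherwise, the half-space $H=\{z:\langle v,z\rangle<\mu\,\Phi^{-1}(p)\}$ has $\mP(Z\in H)=p$ and $\mP(Z-v\in H)=U_\mu(p)$, and $H=\{L>t\}$ for some $t$.
Since $\one_R(Z)-\one_H(Z)$ has mean zero,
\[
\mP(Z-v\in R)-U_\mu(p)=\mE\big[\big(\one_R(Z)-\one_H(Z)\big)\big(L(Z)-t\big)\big],
\]
and the integrand is non-positive both on and off $H$.
\end{proof}

\subsection{Adaptive Randomized Smoothing}
\label{subsec:ars}

A \emph{$k$-step classifier} $\cM$ takes an input $X\in\mR^d$, draws $m_i\sim\cM_i(X\mid m_{<i})$ for $i=1,\dots,k$, and returns a label $g(m_1,\dots,m_k)$ in a finite set $\cY$.
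Each $m_i$ lies in an arbitrary measurable space, and its law depends measurably on the history $m_{<i}$.
The measurable map $g$ may be randomized, but has no further access to $X$.
Write $p_y(X)\triangleq\mP(\cM(X)=y)$.
The smoothed classifier is $M_S(X)\triangleq\arg\max_{y}p_y(X)$.

\begin{proposition}[Adaptive Shift]
\label{prop:plane}
Fix inputs $X,X'$.
Suppose that $\cM_i(X'\mid m_{<i})$ is $\mu_i$-close to $\cM_i(X\mid m_{<i})$ for every $i$ and every history.
Then for every label $y$,
\[
p_y(X')\le U_\mu\big(p_y(X)\big),\qquad\text{where }\mu=\sqrt{\mu_1^2+\dots+\mu_k^2}.
\]
\end{proposition}

\begin{proof}
We use induction on $k$.
For $k=0$ the output ignores the input, and the two sides are equal.

For $k\ge1$, put $a=\mu_1$ and $b=\sqrt{\mu^2-a^2}$.
Let $P$ and $Q$ be the laws of $m_1$ on $X$ and on $X'$.
Let $h(m)$ and $h'(m)$ be the probabilities of the label $y$ when the run continues from $m_1=m$, on $X$ and on $X'$ respectively.
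For fixed $m$ the continuation is a $(k-1)$-step classifier, so $h'(m)\le U_b(h(m))$.
Define the level sets of $h$, and the region under its tail curve, by
\[
A_z\triangleq\{m:\Phi(z)<h(m)\},\qquad
R\triangleq\{(z_1,z_2)\in\mR^2:\Phi(z_1)<P(A_{z_2})\}.
\]
The set $R$ is Borel because $z\mapsto P(A_z)$ is monotone.
Let $Z_1,Z_2$ be independent standard normals.
Since each $\Phi(Z_j)$ is uniform on $(0,1)$,
\[
\mP\big((Z_1,Z_2)\in R\big)=\mE\,P(A_{Z_2})=\int h\,dP=p_y(X).
\]
On the input $X'$,
\begin{align*}
p_y(X')=\int h'\,dQ
&\le\int U_b(h)\,dQ &&\text{(induction)}\\
&=\mE\,Q(A_{Z_2-b}) &&\text{(by \eqref{eq:threshold} and Fubini)}\\
&\le\mE\,U_a\big(P(A_{Z_2-b})\big) &&\text{($Q$ is $a$-close to $P$)}\\
&=\mP\big((Z_1-a,\,Z_2-b)\in R\big) &&\text{(by \eqref{eq:threshold}, given $Z_2$)}\\
&\le U_\mu\big(p_y(X)\big) &&\text{(Proposition~\ref{prop:shift} with $v=(a,b)$).}\qedhere
\end{align*}
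\end{proof}

We can now prove Theorem~2.3 of \citet{lyu2024}, which is the following statement for the $L_2$ norm.
We read the radius as $0$ when $\underline{p_+}=\overline{p_-}$, and allow it to be $+\infty$.

\begin{theorem}[\textbf{Main result: the ARS certificate}]
\label{thm:ars}
Fix a norm $\|\cdot\|$ on $\mR^d$ and $\sigma_1,\dots,\sigma_k>0$.
Suppose that each step $\cM_i(\cdot\mid m_{<i})$ is $G_{r/\sigma_i}$-DP at radius $r$, for every history and every $r\ge0$.
Let the input $X$, the label $y_+$ and the bounds $\underline{p_+},\overline{p_-}\in[0,1]$ satisfy
$p_{y_+}(X)\ge\underline{p_+}\ge\overline{p_-}\ge\max_{y\ne y_+}p_y(X)$, and set
\[
r_X=\frac{\Phi^{-1}(\underline{p_+})-\Phi^{-1}(\overline{p_-})}{2\sqrt{\sum_{i=1}^k\sigma_i^{-2}}}.
\]
Then $y_+$ maximizes $y\mapsto p_y(X+e)$ whenever $\|e\|\le r_X$, and it is the only maximizer when $\|e\|<r_X$.
\end{theorem}

\begin{proof}
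Let $\mu=\|e\|\,(\sum_i\sigma_i^{-2})^{1/2}$.
Proposition~\ref{prop:plane} applies with $\mu_i=\|e\|/\sigma_i$ to the inputs $X$ and $X+e$, in either order.
Hence, for every $y\ne y_+$,
\[
\Phi^{-1}\big(p_{y_+}(X+e)\big)\ \ge\ \Phi^{-1}(\underline{p_+})-\mu\ \ge\ \Phi^{-1}(\overline{p_-})+\mu\ \ge\ \Phi^{-1}\big(p_y(X+e)\big).
\]
The middle inequality holds because $\|e\|\le r_X$, and it is strict when $\|e\|<r_X$.
\end{proof}

\noindent{\bf Remarks.}
{\bf 1.} Lyu et al.\ write the conclusion as $M_S(X+e)=y_+$ on the closed ball.
On the boundary this has to mean membership in the $\arg\max$, as above.
Indeed, take $d=k=1$, $m_1\sim\cN(X,1)$ and $g(m_1)=\one\{m_1>0\}$.
The inputs $X=\pm1$ have different predictions and both have $r_X=1$, so no rule for breaking the tie at $0$ can agree with both.

{\bf 2.} The chain in Proposition~\ref{prop:plane} loses nothing.
Let $a,b>0$, let $(m_1,m_2)$ be standard normal on $X$ and translated by $(a,b)$ on $X'$, and output $y$ when $am_1+bm_2>\tau$.
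Then $R$ is the half-plane $\{az_1+bz_2<-\tau\}$, and all three inequalities are equalities.

{\bf 3.} The same proof allows each $\mu_i$ to depend on $m_{<i}$, provided $\sum_i\mu_i^2\le\mu^2$ along every history for a fixed $\mu$.
The first step has no history, so $a$ and $b$ are still constants, and every continuation has budget $b$.
The base case becomes $p\le U_\mu(p)$.
This recovers the $k$-step fully adaptive composition theorem of \citet{smith2022} and \citet{koskela2023}.

\subsection{ARS against \texorpdfstring{$L_\infty$}{L-infinity} Attacks}
\label{subsec:linf}

Lyu et al.\ apply ARS to a two-step defence in which the first step selects a mask for the second.
Its certificate, their Proposition~2.4, is an instance of Theorem~\ref{thm:ars} for the $L_\infty$ norm.

\begin{corollary}[Masked ARS]
\label{cor:linf}
Let $w:\mR^d\to[0,1]^d$ be measurable, write $\odot$ for the coordinate-wise product, and consider the steps
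\[
m_1\sim\cN\big(X,\sigma_1^2\,\mI^d\big),\qquad
m_2\sim\cN\Big(w(m_1)\odot X,\ \tfrac{\|w(m_1)\|_2^2}{d}\,\sigma_2^2\,\mI^d\Big).
\]
For any $g$, and for $X,y_+,\underline{p_+},\overline{p_-}$ as in Theorem~\ref{thm:ars}, the conclusion of that theorem holds in the $L_\infty$ norm with radius
\[
r_X^\infty=\frac{\Phi^{-1}(\underline{p_+})-\Phi^{-1}(\overline{p_-})}{2\sqrt{d\,(\sigma_1^{-2}+\sigma_2^{-2})}}.
\]
\end{corollary}

\begin{proof}
An attack with $\|e\|_\infty\le r$ moves the two means by at most $\sqrt d\,r$ and $\|w(m_1)\|_2\,r$ in $L_2$.
For step $i$ this is at most $\sqrt d\,r/\sigma_i$ standard deviations.
By Proposition~\ref{prop:shift}, its laws on $X$ and $X+e$ are $(\sqrt d\,r/\sigma_i)$-close in either order.
This also holds when $w(m_1)=0$, since then $m_2=0$ on both inputs.
The proof of Theorem~\ref{thm:ars} uses only this closeness, so it applies with $\sigma_i/\sqrt d$ in place of $\sigma_i$.
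\end{proof}

\section{Discussion}
\label{sec:discussion}

{\bf Comparison:} Every route to Theorem~\ref{thm:ars} that we know iterates over the steps and makes some computation with translated Gaussians.
Table~\ref{tab:routes} lists what each needs in addition.
The earlier routes translate the hypothesis into another formalism, prove a composition theorem there, and translate back.
Our induction stays with probabilities of events.
Its three inequalities are the hypothesis on the later steps, the hypothesis on the first step, and the Gaussian bound, each used once.
The case $k=0$ takes the place of a post-processing lemma.
The only auxiliary set is given by a formula, so no optimal test, likelihood ratio or simulator has to be chosen measurably in the history.

\begin{table}[ht]
\centering
\small
\begin{tabularx}{\textwidth}{@{}p{0.29\textwidth}X@{}}
\toprule
Route & Additional ingredients\\
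\midrule
Trade-off functions\newline\citep{dong2022} & Optimal tests for general pairs of laws; the tensor product and its well-definedness; the composition theorem for it; post-processing.\\[3pt]
Privacy profiles\newline\citep{zhu2022}\newline\citep{koskela2023} & Likelihood ratios of the steps; conversion from tests to hockey-stick divergences and back; composition of dominating pairs, or a supermartingale.\\[3pt]
Simulation\newline\citep{smith2022} & Blackwell's theorem at every step and history; an online simulator for the Gaussian transcript.\\[3pt]
This paper & The region $R$ and Fubini's theorem.\\
\bottomrule
\end{tabularx}
\caption{\footnotesize\textbf{Routes from the testing definition of Gaussian DP to the ARS certificate.} Lyu et al.\ follow the first.}
\label{tab:routes}
\end{table}

\noindent{\bf Limitations:} The certificate and the composition bound are known, and we claim only a simpler proof.
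Part of the saving comes from staying with the Gaussian guarantee that the theorem assumes.
The theories of \citet{dong2022} and \citet{zhu2022} also compose non-Gaussian guarantees, which we do not address.

\medskip
\noindent{\bf Implications:} The induction uses \eqref{eq:close} only on the nested sets $A_z$, the level sets of the probability of the label given the history.
For a particular classifier, it is therefore enough to verify the privacy inequality on those sets at each step and history, for each label and for both orders of the two inputs.

\medskip
In summary, the ARS certificate follows by induction from ordinary Gaussian smoothing of a single region in the plane.

\appendix

\section{Background on Gaussian DP}
\label{appendix:f-dp}

{\bf Definitions.} We check that our hypothesis is the one used by \citet{lyu2024}.
Following \citet{dong2022}, they require the output laws $P,Q$ on neighbouring inputs to satisfy, for all $\alpha\in[0,1]$,
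\[
\inf\Big\{1-\int\phi\,dQ\ :\ \int\phi\,dP\le\alpha\Big\}\ \ge\ G_\mu(\alpha)\triangleq\Phi\big(\Phi^{-1}(1-\alpha)-\mu\big),
\]
where $\phi$ ranges over measurable functions with values in $[0,1]$.
By symmetry of the normal law, $G_\mu=1-U_\mu$.
Choosing $\alpha=\int\phi\,dP$ gives $\int\phi\,dQ\le U_\mu(\int\phi\,dP)$, which is the condition in \S\ref{subsec:background}.
The converse holds because $U_\mu$ is non-decreasing.

\medskip
\noindent{\bf Composition.} Given a test $\phi$ on transcripts, let $g$ return the label $1$ with probability $\phi(m_1,\dots,m_k)$ and the label $0$ otherwise.
Proposition~\ref{prop:plane} for $y=1$ is then the $G_\mu$-DP inequality for $\phi$.
So the proposition also proves adaptive composition for Gaussian DP in full.

\end{document}
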